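\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\MW}{MW}
\newcommand{\head}[1]{\medskip\noindent\textbf{\textit{#1}}.}

\title{\bf Doubly Inhomogeneous Off-policy Evaluation without Additivity:
Near-minimax Rates under Unanticipated Time Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study off-policy evaluation from $N$ trajectories of length $T$ whose rewards and transitions depend on a latent individual factor and a latent time factor. Existing guarantees for this model need the factors to act additively or to be recoverable from the data. We show that neither is needed if the time factors are i.i.d.\ and actions do not depend on the current or future time factors. The factors may have any dimension and interact in any way. The behavior policy may be unknown and may depend on the individual factors and on past time factors. For finite observation and action spaces, with transition and action probabilities bounded below, we determine the minimax mean squared errors up to one logarithm. With $n=\min(N,T)$, they are $1/(nT)$ for the average value, $1/T$ for an individual-specific value and, on average over periods, $1/n$ for the time-specific values. These rates hold although the value of one individual in one period cannot be estimated consistently. Under an overlap condition, the time-specific rate extends to $d$-dimensional observations with smoothness above $d/2$, and to Markov time factors with bounded transition densities. The estimators use weights, chosen online, that keep a matrix of Bellman flow residuals small in spectral norm.
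\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the reward that a target policy would earn from data collected under another policy, called the behavior policy. Long-horizon methods usually pool transitions that share a common law \citep{liu2018,kallus2022}. In medical records this is hard to justify: patients respond differently, conditions change from period to period, and a change that helps one patient may harm another.

\head{Motivation} \citet{bian2023} describe such doubly inhomogeneous environments by a transition law $p(\cdot\mid u_i,v_t,o,a)$ with a latent individual factor $u_i$ and a latent time factor $v_t$. They introduce four targets: the average, individual-specific, time-specific, and individual- and time-specific values. Up to logarithms and a sieve bias, they report errors of order $(NT)^{-1/2}$, $T^{-1/2}$, $N^{-1/2}$ and $\min(N,T)^{-1/2}$, respectively. Their theory takes $p$ to be a sum of a term in $u_i$, a term in $v_t$ and a term in $(o,a)$. An action then has the same effect on every individual in every period. We ask what can be learned when this restriction is dropped.

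Related approaches recover the latent structure. \citet{hu2022} learn policies after dividing the panel into homogeneous rectangles. \citet{yu2024} allow nonadditive two-way confounding. Their bound is for discrete latent factors and is stated in terms of assumed errors in estimating the factors and the transition law, each multiplied by $T$. For staggered treatments in nonparametric dynamic panels, \citet{zhang2026} matches individuals whose finite-dimensional factors are close. \citet{huwager2023} avoid recovering latent variables by treating them as hidden states. They need a known behavior policy, and the minimax rate in their model is slower than parametric.

\head{Challenges} Without structure on $p$, each of the $NT$ cells of the panel has its own transition law, which is sampled once. No two individuals and no two periods need resemble each other. If the behavior policy is also unrestricted, there is no consistent estimator of the cell-level rewards or propensities to plug into a direct, importance sampling or doubly robust formula. Carryover adds a further difficulty, since weights that correct one period at a time tend to multiply along a trajectory.

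\head{Contributions} We replace restrictions on how the factors act by a restriction on how well the time factors can be anticipated.

First, we find the minimax rates of all four targets, up to one logarithm, when the time factors are i.i.d., actions do not anticipate them, the spaces are finite, and transition and action probabilities are bounded below (Table~\ref{tab}). If $N\log(2N)=O(T)$, the first three rates of \citet{bian2023} hold with no logarithmic loss and with no additivity, rank, dimension or smoothness condition on the factors. The fourth target cannot be estimated consistently. Once $N$ exceeds $T$, further individuals improve the minimax risks by at most a logarithmic factor.

\begin{table}[t]
\centering
\caption{Minimax mean squared errors, up to constants, over the class $\mathcal P$ of Section~\ref{sec:theory} (finite spaces, i.i.d.\ time factors, probabilities bounded below). Here $n=\min(N,T)$.}\label{tab}
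\begin{tabular}{lcc}
\toprule
Target & Lower bound & Upper bound\\
\midrule
Average & $1/(NT)+1/T^2$ & $1/(NT)+\log(2n)/T^2$\\
Individual-specific & $1/T$ & $1/T$\\
Time-specific, averaged over $t$ & $1/N+1/T$ & $1/N+\log(2n)/T$\\
Individual- and time-specific & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

Second, we prove the time-specific bound for general observation spaces, under overlap, a basis approximation condition and a second-moment condition on the time factors. The last condition covers Markov factors with bounded transition densities. It also covers arbitrary deterministic factors in the additive model and in finite interactive models. Some such condition is necessary: if both $p$ and the sequence of time factors are unrestricted, no target can be estimated consistently.

Third, we develop an online spectral balancing algorithm whose weights stay bounded at every horizon. Several of its ingredients are known. Recursive balancing is used by \citet{viviano2021} and \citet{li2026}. Weights of small spectral norm are used against low-rank confounding by \citet{armstrong2022}, and spectral reweighting is used in matrix completion by \citet{cheng2018}. \citet{arkhangelsky2019} exploit random aggregate shocks, and \citet{chen2023} applies online learning to panels. The step that we believe to be new is the coupling of two matrix learners, which ensures that today's weights leave good bounded weights available tomorrow although the transition law is unknown.

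\head{Organization} Section~\ref{sec:model} gives the model, Section~\ref{sec:method} the estimators and Section~\ref{sec:theory} the theorems. All proofs are in the Appendix.

\section{Two-way Decision Processes without Additivity}\label{sec:model}

\head{Data} We observe $(O_{i,t},A_{i,t},R_{i,t})$ for $i\le N$ and $t\le T$, where $T\ge2$. The observation space $\cO$ is a compact metric space, the action space $\cA$ is finite, and rewards lie in $[0,1]$. Write $X_{i,t}=(O_{i,t},A_{i,t})$, $\mathcal X=\cO\times\cA$ and $n=\min(N,T)$.

\head{Model} The individual factors $u_i$ and the initial observations $O_{i,1}$ are fixed and arbitrary. The time factors $V=(V_1,\dots,V_T)$ take values in a standard Borel space and are drawn from an unknown law. The initial actions are independent of $V$. Let $\cF_t$ be generated by $V_{<t}=(V_1,\dots,V_{t-1})$, all observations and actions up to time $t$, and all rewards before time $t$. Given $\cF_t$ and $V$, the triples $(R_{i,t},O_{i,t+1},A_{i,t+1})$ are independent across $i$, with
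\begin{equation}\label{eq:model}
(R_{i,t},O_{i,t+1})\sim p(\cdot\mid u_i,V_t,X_{i,t}),\qquad A_{i,t+1}\sim b_{i,t+1}.
\end{equation}
The probability vector $b_{i,t+1}$ is any measurable function of $(\cF_t,V_t,R_{i,t},O_{i,t+1})$. This function is unknown and may differ in every cell, so it may depend on $u_i$. The latent factors are never observed.

Let $P(\cdot\mid u,v,x)$ and $r(u,v,x)$ be the next-observation law and the mean reward under $p$. We write $P_{i,t}$ and $r_{i,t}$ for their values at $(u_i,V_t)$. The variables generating $\cF_t$ depend on $V$ only through $V_{<t}$, so
\begin{equation}\label{eq:exog}
\text{the law of $V$ given $\cF_t$ equals its law given $V_{<t}$.}
\end{equation}

\head{Estimands} Fix a stationary target policy $\pi(a\mid o)$ and let $\E^\pi$ denote expectation when actions follow it. The four targets are
\[
\eta_{i,t}=\E^\pi(R_{i,t}\mid V),\quad
\eta_t=\frac1N\sum_i\eta_{i,t},\quad
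\eta_{i,\cdot}=\frac1T\sum_t\eta_{i,t},\quad
\eta=\frac1T\sum_t\eta_t .
\]

\begin{remark}
As in \citet{bian2023}, the targets condition on the realized factors. We also hold the initial observations fixed in all four. Even for i.i.d.\ factors, the environment being evaluated is nonstationary, and $\eta_t$ can jump by a constant in every period. Our risks average over both the data and $V$, whereas their analysis keeps $V$ fixed.
\end{remark}

\section{Model-free OPE by Spectral Balancing}\label{sec:method}

\head{Flow residuals} Fix $o_*\in\cO$. For a scalar or vector function $f$ on $\mathcal X$, put
\[
f^\pi(o)=\sum_a\pi(a\mid o)f(o,a),\qquad f^\circ(o)=f^\pi(o)-f^\pi(o_*).
\]
Let $\phi:\mathcal X\to\R^L$ be a continuous vector of basis functions with $\|\phi\|\le1$. Unlabelled norms are Euclidean for vectors and spectral for matrices. We choose weights $w_{i,t}\in[0,\Lambda]$, set $w_{i,0}=1$, and define
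\begin{equation}\label{eq:y}
\widehat\eta_t=\frac1N\sum_iw_{i,t}R_{i,t},\qquad
y_{i,t}=w_{i,t}\phi(X_{i,t})-\phi^\pi(o_*)-w_{i,t-1}\phi^\circ(O_{i,t}).
\end{equation}
The vector $y_{i,t}$ is a centered residual of the Bellman flow equation. Dropping the index $i$ from a vector means stacking over individuals, so $y_t\in\R^{NL}$.

Apart from noise and approximation error, the error of $\widehat\eta_t$ is a sum of inner products of residuals $y_s$, $s\le t$, with unknown Q-function coefficients. A single residual cannot be made small. However, for i.i.d.\ time factors the coefficients paired with $y_s$ are independent of it. It therefore suffices that no fixed direction be large in many residuals, that is, that
\[
\Sigma=\sum_{t=1}^Ty_ty_t^\top
\]
have small spectral norm. The weights at time $t$ must not use later data, or this independence is lost.

\head{Looking one step ahead} Let $\mathcal C$ be the convex hull of $\phi(\mathcal X)$. We also choose $m_{i,t}\in\mathcal C$ and set
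\[
e_{i,t}=w_{i,t}\phi(X_{i,t})-m_{i,t}.
\]
Since $m_{i,t}$ is the feature mean of a probability law, its image under the next transition can be matched by bounded weights. What remains is the image of $e_{i,t}$ under an unknown matrix. To control it, let $D(e):\R^{NL^2}\to\R^{NL}$ be the block diagonal map that sends a list $(\Theta_i)_{i\le N}$ of vectorized $L\times L$ matrices to $(\Theta_i^\top e_i)_{i\le N}$.

Let $\mathcal M$ be the set of positive semidefinite matrices of order $NL$ with trace one. Let $\mathcal G$ be the set of positive semidefinite matrices of order $NL^2$ whose $N$ diagonal blocks each have trace $1/N$. For $\mathcal S\in\{\mathcal M,\mathcal G\}$, the matrix multiplicative weights rule is
\[
\MW_{\mathcal S}(S)=\mathop{\rm arg\,max}_{Z\in\mathcal S}\{\tr(ZS)-\tr(Z\log Z)\}.
\]

\head{Algorithm 1} The inputs are $\phi$ and constants $\Lambda,K\ge1$. For $t=1,\dots,T$:
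\begin{enumerate}
\item For $j\in\{t,t+1\}$, compute
\[
M_j=\MW_{\mathcal M}\Big(\sum_{s<j,\ j-s\text{ even}}\frac{y_sy_s^\top}{16\Lambda^2N}\Big),
\quad\text{and let}\quad
G_t=\MW_{\mathcal G}\Big(\sum_{s<t}\frac{F_s}{4\Lambda^2}\Big).
\]
\item Choose $(w_{i,t},m_{i,t})_{i\le N}\in([0,\Lambda]\times\mathcal C)^N$ as the minimizer, of least norm, of
\[
J_t=y_t^\top M_ty_t+8KN\tr(G_tF_t),\qquad F_t=D(e_t)^\top M_{t+1}D(e_t).
\]
\end{enumerate}
The objective is a convex quadratic. Because odd and even periods are handled separately, $M_t$, $M_{t+1}$ and $G_t$ are all $\cF_{t-1}$-measurable. Thus tomorrow's criterion $M_{t+1}$ is available when today's weights are chosen.

\head{Average and individual-specific values} For these two targets, let $\cO$ be finite and let $\phi(x)$ be the indicator vector of $x$. Functions on $\mathcal X$ are then vectors in $\R^L$. From individual $i$'s visits to $x$ at times $t<T$, compute the mean reward $\widehat r_i(x)$ and the empirical law of the next observation. Let $\widehat P_i(\cdot\mid x)$ be an $\ell_1$ projection of that law onto the probability vectors with all entries at least $c_0$, the overlap constant of Section~\ref{sec:theory}. If $x$ is not visited, use zero and the uniform law. Put $\widehat\cB_if=\widehat P_if^\circ$ and $\widehat\beta_{i,k}=\widehat\cB_i^{\,k}\widehat r_i$. We use a correction of doubly robust type:
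\begin{equation}\label{eq:avg}
\widehat\eta=\frac1T\sum_t\widehat\eta_t-\frac1{NT}\sum_{k=0}^{T-1}\sum_{s=1}^{T-k}y_s^\top\widehat\beta_k .
\end{equation}
The estimator $\widehat\eta_{i,\cdot}$ is obtained by running the whole procedure on individual $i$ alone.

If $N>2T$, we divide the individuals into fixed groups of sizes between $T$ and $2T$. We compute $\widehat\eta_t$ and $\widehat\eta$ in each group and average the results in proportion to group size.

\section{Theoretical Results}\label{sec:theory}

\head{Summary} Theorem~\ref{thm:time} treats time-specific values in general spaces. Theorem~\ref{thm:upper} gives the upper bounds of Table~\ref{tab}, and Theorem~\ref{thm:lower} gives the lower bounds. We first state the assumptions.

\begin{asmp}[Overlap]\label{a:overlap}
For some $c_0\in(0,1/2]$, we have $P(\cdot\mid u,v,x)\ge c_0P(\cdot\mid u,v,x')$ for all $u,v,x,x'$, and $b_{i,t}(a)\ge c_0\pi(a\mid O_{i,t})$ for all $i,t,a$.
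\end{asmp}

\begin{asmp}[Basis functions]\label{a:basis}
There are $B\ge1$ and $\epsilon\le(2n)^{-1/2}$ with the following property. For each $(u,v)$ there are a vector $\xi\in\R^L$ with $\|\xi\|\le B$ and an $\R^L$-valued measure $\mu$ on $\cO$ of total variation at most $B$, both measurable in $v$, such that for all $x$
\[
|r(u,v,x)-\phi(x)^\top\xi|\le\epsilon,\qquad
\sup_{\|f\|_\infty\le1}\Big|\int f\,dP(\cdot\mid u,v,x)-\phi(x)^\top\!\int f\,d\mu\Big|\le\epsilon .
\]
\end{asmp}

Write $\xi_{i,t}$ and $\mu_{i,t}$ for their values at $(u_i,V_t)$. Define centered Bellman operators and Q-functions by
\[
\cB_{i,t}f=P_{i,t}f^\circ,\qquad q_{i,t,k}=\cB_{i,t}\cdots\cB_{i,t+k-1}\,r_{i,t+k}\quad(k\ge0,\ t+k\le T).
\]
The associated coefficients are
\[
\beta_{i,t,0}=\xi_{i,t},\qquad
\beta_{i,t,k}=\int q^\circ_{i,t+1,k-1}\,d\mu_{i,t}\ \ (k\ge1),\qquad
\Theta_{i,t}=\int\mu_{i,t}(do)\,\phi^\circ(o)^\top .
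\]
Let $\vartheta_t$ stack the vectorized $\Theta_{i,t}$. For a matrix with one diagonal block per individual, let $\tau(\cdot)$ be the largest trace of a diagonal block.

\begin{asmp}[Envelope]\label{a:env}
There are deterministic positive semidefinite matrices $\Gamma,\Gamma_0,\Gamma_1,\dots$ such that, almost surely for all $t$ and $k\le T-t$,
\[
\E(\vartheta_t\vartheta_t^\top\mid V_{<t})\preceq\Gamma,\qquad
\E(\beta_{t,k}\beta_{t,k}^\top\mid V_{<t})\preceq\Gamma_k,
\]
with $\tau(\Gamma)\le K$ and $\sum_k\tau(\Gamma_k)^{1/2}\le K^{1/2}$ for some $K\ge1$.
\end{asmp}

The first part of Assumption~\ref{a:overlap} holds when transition densities are bounded above and below. Assumption~\ref{a:basis} is an approximate linear MDP condition \citep{jin2020} for each $(u,v)$ separately, and does not relate different values of $(u,v)$. For finite $\cO$ it holds with indicator features, $B=L=|\mathcal X|$ and $\epsilon=0$. The matrices in Assumption~\ref{a:env} need not be known. The next proposition gives sufficient conditions.

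\begin{prop}\label{prop}
\emph{(i)} Let $\cO=[0,1]^d$. Suppose that the mean reward and the transition density, as functions of the current observation, lie in a fixed H\"older ball of order $\alpha>d/2$. Then Assumption~\ref{a:basis} holds for a suitable $\phi$, with $B$ constant and $L$ polynomial in $n$.

\emph{(ii)} Under Assumptions~\ref{a:overlap} and~\ref{a:basis}, Assumption~\ref{a:env} holds with $K$ not growing with $N$ or $T$ in each of the following cases.
\begin{enumerate}
\item[(a)] The $V_t$ are i.i.d. More generally, $V$ is a time-homogeneous Markov chain whose initial and transition laws are at most $\kappa\nu$, for a constant $\kappa$ and a probability measure $\nu$.
\item[(b)] The law of $V$ is arbitrary, and $p$ is additive: $p=\lambda_1p_u+\lambda_2p_v+\lambda_0p_0(\cdot\mid x)$ with fixed mixing weights. In addition, $p_0$ satisfies Assumption~\ref{a:basis}, $\phi^\top\iota\equiv1$ for some $\|\iota\|\le B$, and the observation marginals of $p_v$ are at most $\kappa\nu$ for a probability measure $\nu$.
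\item[(c)] The law of $V$ is arbitrary, $\cO$ is finite with indicator features, and $u$ ranges over a fixed bounded convex open subset of $\R^h$. In addition, $P$ and $r$ have continuous, uniformly bounded derivatives in $u$ up to an integer order $\ell>h/2$.
\end{enumerate}
\end{prop}

Case (a) resembles the smoothed adversaries of online learning \citep{rakhlin2011}. It allows finitely many persistent or seasonal regimes, each with its own arbitrary distribution of shocks. Case (b) is the model of \citet{bian2023}. Case (c) includes interactive models, which are linear in $u$. In (b) and (c) the time factors may be deterministic, and the behavior policy may then depend on both current factors.

\head{Results} The estimators below use $\Lambda=c_0^{-2}$ and the $K$ of Assumption~\ref{a:env}.

\begin{theorem}[Time-specific values]\label{thm:time}
Under Assumptions~\ref{a:overlap}--\ref{a:env}, for a universal constant $C_0$,
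\[
\frac1T\sum_{t=1}^T\E(\widehat\eta_t-\eta_t)^2\le C_0\,c_0^{-4}(K^2+c_0^{-2})\Big\{\frac1N+\frac{\log(4nL)}T\Big\}.
\]
\end{theorem}

The number of basis functions enters only through its logarithm. Under overlap and the conditions of Proposition~\ref{prop}(i) and (ii)(a), the bound is therefore $O\{1/N+\log(2n)/T\}$ for continuous observations as well.

Now fix finite $\cO$ and $\cA$ with $|\cA|\ge2$, any target policy, and $0<c_0\le\min\{1/|\cO|,1/(4|\cA|)\}$. Let $\mathcal P$ be the class of all processes \eqref{eq:model} with i.i.d.\ time factors in which every $P(o'\mid u,v,x)$ and every $b_{i,t}(a)$ is at least $c_0$. The latent spaces and the dependence of $p$ on the factors are unrestricted. We use indicator features and $K=L^2(1+c_0^{-1})^2$. In the next two theorems, $C,c>0$ depend only on $|\cO|$, $|\cA|$ and $c_0$.

\begin{theorem}[Rates of convergence]\label{thm:upper}
For every process in $\mathcal P$ and every $i$,
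\begin{gather*}
\E(\widehat\eta-\eta)^2\le C\Big\{\frac1{NT}+\frac{\log(2n)}{T^2}\Big\},\qquad
\E(\widehat\eta_{i,\cdot}-\eta_{i,\cdot})^2\le\frac CT,\\
\frac1T\sum_t\E(\widehat\eta_t-\eta_t)^2\le C\Big\{\frac1N+\frac{\log(2n)}T\Big\}.
\end{gather*}
\end{theorem}

\begin{theorem}[Minimax lower bounds]\label{thm:lower}
For any estimators, marked by tildes, and any $i$ and $t$,
\begin{align*}
\sup_{\mathcal P}\E(\widetilde\eta-\eta)^2&\ge c\Big(\frac1{NT}+\frac1{T^2}\Big),&
\sup_{\mathcal P}\E(\widetilde\eta_{i,\cdot}-\eta_{i,\cdot})^2&\ge\frac cT,\\
\sup_{\mathcal P}\frac1T\sum_s\E(\widetilde\eta_s-\eta_s)^2&\ge c\Big(\frac1N+\frac1T\Big),&
\sup_{\mathcal P}\E(\widetilde\eta_{i,t}-\eta_{i,t})^2&\ge c.
\end{align*}
If $\mathcal P$ is enlarged to allow either arbitrary deterministic time factors, or behavior probabilities $b_{i,t}$ that depend on $V_t$, then all four minimax risks are at least $c$.
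\end{theorem}

\begin{remark}
The bounds agree up to constants when $N\log(2N)=O(T)$. Otherwise a factor of at most $\log(2n)$ remains for the average and time-specific values, and we have not closed this gap. The time-specific guarantee is an average over periods and is not a bound for each period. The fast rate for $\eta$ and the rate for $\eta_{i,\cdot}$ are proved only over $\mathcal P$. We do not derive limiting distributions.
\end{remark}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Put $\gamma=1-c_0$, $g_0=1$, $g_k=\gamma^{k-1}$ for $k\ge1$, and $H=\sum_kg_k=1+c_0^{-1}$. Write $\osc f=\sup f-\inf f$. By Assumption~\ref{a:overlap}, the laws $P(\cdot\mid u,v,x)$, $x\in\mathcal X$, share a component of mass $c_0$. Hence every centered Bellman operator satisfies
\[
\|\cB f\|_\infty\le\|f^\circ\|_\infty\le\osc f,\qquad \osc(\cB f)\le\gamma\osc f.
\]
A product of $j$ such operators therefore has operator norm at most $2g_j$ for the supremum norm. Since $0\le r\le1$, Assumption~\ref{a:basis} gives
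\begin{equation}\label{eq:basic}
\|q_{i,t,k}\|_\infty\le g_k,\quad
\|\beta_{i,t,k}\|\le Bg_k,\quad
\|q_{i,t,k}-\phi^\top\beta_{i,t,k}\|_\infty\le\epsilon g_k,
\end{equation}
and $\|q^\circ_{i,t+1,k-1}\|_\infty\le g_k$ for $k\ge1$. Since $\|\phi^\circ\|\le2$, it also gives
\begin{equation}\label{eq:theta}
\|\Theta_{i,t}\|_F\le2B,\qquad \|P_{i,t}\phi^\circ(x)-\Theta_{i,t}^\top\phi(x)\|\le2\epsilon .
\end{equation}
Every feasible choice in Algorithm 1 satisfies
\begin{equation}\label{eq:size}
\|y_{i,t}\|\le4\Lambda,\qquad \|D(e_t)\|=\max_i\|e_{i,t}\|\le2\Lambda,\qquad 0\preceq F_t\preceq4\Lambda^2I.
\end{equation}

It suffices to prove the upper bounds for $N\le2T$, in which case $N\le2n$ and $N\epsilon^2\le1$. Indeed, all arguments apply to any fixed group of individuals, with the same filtration $\cF_t$ and principal submatrices of the envelopes. For $N>2T$, a group of size $N'\in[T,2T]$ has $1/N'+\log(2N'L)/T\le2\log(4nL)/T$. The squared error of the pooled estimator is at most the weighted mean of the squared errors of the groups.

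The next lemma is the standard regret bound for matrix multiplicative weights \citep{tsuda2005,arora2007}. We include the proof because $\mathcal G$ has additional constraints.

\begin{lemma}\label{lem:mw}
Let $\mathcal S\in\{\mathcal M,\mathcal G\}$ consist of matrices of order $\ell$. For any sequence $0\preceq W_t\preceq I$, put $S_t=\sum_{s\le t}W_s$ and $Z_t=\MW_{\mathcal S}(S_{t-1})$. Then
\[
\max_{Z\in\mathcal S}\tr(ZS_T)\le2\sum_{t\le T}\tr(Z_tW_t)+\log\ell .
\]
\end{lemma}

\begin{proof}
Let $\Phi_t=\max_{\mathcal S}\{\tr(ZS_t)-\tr(Z\log Z)\}$, so $\Phi_0=\log\ell$. At a singular matrix, the entropy has infinite slope towards $I/\ell\in\mathcal S$. Thus $Z_t$ is positive definite, and the Lagrange condition gives $\log Z_t=S_{t-1}+Y_t$, where $\tr(ZY_t)$ is constant over $Z\in\mathcal S$. Taking $Z=Z_t$ shows that this constant is $-\Phi_{t-1}$. The Gibbs variational principle, the Golden--Thompson inequality and $\exp(W_t)\preceq I+2W_t$ give
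\[
\Phi_t-\Phi_{t-1}\le\log\tr\exp(\log Z_t+W_t)\le\log\tr\{Z_t\exp(W_t)\}\le2\tr(Z_tW_t).
\]
Sum over $t$ and use that entropy is nonnegative.
\end{proof}

\subsection{The spectral bound}

\begin{lemma}\label{lem:spec}
Suppose that Assumptions~\ref{a:overlap}--\ref{a:env} hold and $N\epsilon^2\le1$. Then
\[
(\E\|\Sigma\|^2)^{1/2}\le11\Omega,\qquad \Omega=80K\Lambda^2\{T+N\log(2NL)\}.
\]
\end{lemma}

\begin{proof}
By adding nonnegative multiples of the identity to the diagonal blocks of $\Gamma$, we find a deterministic $G^*\in\mathcal G$ with $\Gamma\preceq KNG^*$.

\emph{Step 1: a feasible comparison point.} Fix $t\ge2$ and condition on $\mathcal H=\sigma(\cF_{t-1},V_{t-1})$. Choose a finitely supported law $\rho_i$ on $\mathcal X$ with $\int\phi\,d\rho_i=m_{i,t-1}$, and let $\nu_i=\int P_{i,t-1}(\cdot\mid x)\rho_i(dx)$. Set
\[
m_i^*=\int\phi^\pi d\nu_i,\qquad
w_i^*=\frac{d\nu_i}{dP_{i,t-1}(\cdot\mid X_{i,t-1})}(O_{i,t})\,\frac{\pi(A_{i,t}\mid O_{i,t})}{b_{i,t}(A_{i,t})}.
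\]
Then $m_i^*\in\mathcal C$, and Assumption~\ref{a:overlap} gives $0\le w_i^*\le c_0^{-2}=\Lambda$. Let $y^*$, $e^*$ and $F^*$ be the values of $y_t$, $e_t$ and $F_t$ at this point. By minimality,
\[
J_t\le y^{*\top}M_ty^*+8KN\tr(G_tF^*).
\]
We use this point only to bound $\E(J_t\mid\mathcal H)$ at each fixed history, so $\rho_i$ need not be chosen measurably. Given $\mathcal H$, the pairs $(y_i^*,e_i^*)$ are independent across $i$, and $M_t$, $M_{t+1}$ and $G_t$ are fixed.

\emph{Step 2: its expected cost.} Integrating first over the action and then over the observation gives $\E\{w_i^*\phi(X_{i,t})\mid\mathcal H\}=m_i^*$. So $e_i^*$ has conditional mean zero. The $i$th block $D_i$ of $D(e^*)$ is linear in $e_i^*$, and cross terms therefore vanish:
\begin{align*}
\E\{\tr(G_tF^*)\mid\mathcal H\}
&=\sum_i\E[\tr\{(G_t)_{ii}D_i^\top(M_{t+1})_{ii}D_i\}\mid\mathcal H]\\
&\le\frac{4\Lambda^2}N\sum_i\tr(M_{t+1})_{ii}=\frac{4\Lambda^2}N .
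\end{align*}
Next, by \eqref{eq:y} and \eqref{eq:theta},
\[
\E(y_i^*\mid\mathcal H)=\int P_{i,t-1}\phi^\circ\,d\rho_i-w_{i,t-1}P_{i,t-1}\phi^\circ(X_{i,t-1})
=-\Theta_{i,t-1}^\top e_{i,t-1}+z_i,
\]
where $\|z_i\|\le4\Lambda\epsilon$. Thus $\E(y^*\mid\mathcal H)=-D(e_{t-1})\vartheta_{t-1}+z$ with $\|z\|^2\le16\Lambda^2$. The conditional covariance of $y^*$ is block diagonal and at most $16\Lambda^2I$. Since $\tr M_t=1$ and $F_{t-1}=D(e_{t-1})^\top M_tD(e_{t-1})$,
\[
\E(y^{*\top}M_ty^*\mid\mathcal H)\le48\Lambda^2+2\vartheta_{t-1}^\top F_{t-1}\vartheta_{t-1}.
\]
The matrix $F_{t-1}$ is $\cF_{t-1}$-measurable. Averaging over $V_{t-1}$ with \eqref{eq:exog} and Assumption~\ref{a:env} yields
\begin{equation}\label{eq:onestep}
\E(J_t\mid\cF_{t-1})\le80K\Lambda^2+2KN\tr(G^*F_{t-1}).
\end{equation}
At $t=1$ we have $M_1=I/(NL)$, and the choice $w_{i,1}=1$, $m_{i,1}=\phi(X_{i,1})$ shows that $J_1\le16\Lambda^2$. So \eqref{eq:onestep} also holds at $t=1$, with $F_0=0$ and $\cF_0$ trivial.

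\emph{Step 3: absorbing the carryover.} Lemma~\ref{lem:mw} for $\mathcal G$ and \eqref{eq:size} give, on every sample path,
\[
2KN\sum_t\tr(G^*F_t)\le4KN\sum_t\tr(G_tF_t)+8K\Lambda^2N\log(NL^2).
\]
The first term on the right is at most $J/2$, where $J=\sum_tJ_t$. Summing \eqref{eq:onestep} therefore gives
\[
\sum_t\E(J_t\mid\cF_{t-1})\le\Omega+J/2 .
\]
It follows that $\E J\le2\Omega$ and $J\le2\Omega+2U$, where $U=\sum_t\{J_t-\E(J_t\mid\cF_{t-1})\}$. By \eqref{eq:size}, $0\le J_t\le48K\Lambda^2N\le\Omega$. Orthogonality of martingale differences gives $\E U^2\le\Omega\,\E J\le2\Omega^2$. Hence $(\E J^2)^{1/2}\le5\Omega$.

Finally, apply Lemma~\ref{lem:mw} for $\mathcal M$ to the odd and the even periods and add the two bounds:
\[
\|\Sigma\|\le2\sum_ty_t^\top M_ty_t+32\Lambda^2N\log(NL)\le2J+\Omega.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:time}}

Define the temporal difference errors
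\[
\Delta_{i,s,0}=R_{i,s}-r_{i,s}(X_{i,s}),\qquad
\Delta_{i,s,k}=q^\circ_{i,s+1,k-1}(O_{i,s+1})-q_{i,s,k}(X_{i,s})\quad(k\ge1),
\]
and put $\zeta_{s,k}=\sum_iw_{i,s}\Delta_{i,s,k}$. Given $(\cF_s,V)$, the weights $w_{i,s}$ are fixed, and the $\Delta_{i,s,k}$ are independent across $i$ with mean zero and variance at most $g_k^2$. For each $k$, the $\zeta_{s,k}$ are thus martingale differences in $s$, and
\begin{equation}\label{eq:noise}
\E\zeta_{s,k}^2\le N\Lambda^2g_k^2 .
\end{equation}

Fix $i$ and $t$, suppress $i$, and abbreviate $q_s=q_{i,s,t-s}$ and $\Delta_s=\Delta_{i,s,t-s}$. For any trajectory and any weights with $w_0=1$, telescoping gives
\[
w_tR_t=\sum_{s=1}^t\big[w_s\Delta_s+w_sq_s(X_s)-q_s^\pi(o_*)-w_{s-1}q_s^\circ(O_s)\big]
+q_1^\circ(O_1)+\sum_{s=1}^tq_s^\pi(o_*).
\]
Apply this first with unit weights to a trajectory generated by $\pi$. Each bracket becomes $\Delta_s+q_s(X_s)-q_s^\pi(O_s)$, which has mean zero given $V$. Hence the last two terms add up to $\eta_{i,t}$. Now apply the identity to the data and our weights. Replace $q_s$ by $\phi^\top\beta_{i,s,t-s}$ in the last three terms of each bracket, using \eqref{eq:basic}, and sum over $i$:
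\begin{equation}\label{eq:decomp}
N(\widehat\eta_t-\eta_t)=\sum_{k=0}^{t-1}\big(y_{t-k}^\top\beta_{t-k,k}+\zeta_{t-k,k}\big)+\mathrm{rem}_t,
\qquad|\mathrm{rem}_t|\le4\Lambda HN\epsilon .
\end{equation}

The vector $y_s$ is $\cF_s$-measurable, and $\beta_{s,k}$ is a function of $V$. By \eqref{eq:exog}, Assumption~\ref{a:env} and Lemma~\ref{lem:spec},
\begin{equation}\label{eq:key}
\sum_{s=1}^{T-k}\E(y_s^\top\beta_{s,k})^2\le\E\tr(\Gamma_k\Sigma)\le11N\Omega\,\tau(\Gamma_k).
\end{equation}
Apply Minkowski's inequality to the sum over $k$ in \eqref{eq:decomp}, for the norm $(T^{-1}\sum_t\E Z_t^2)^{1/2}$ on random sequences. With \eqref{eq:noise}, \eqref{eq:key} and $N\epsilon^2\le1$, we obtain
\[
N\Big\{\frac1T\sum_t\E(\widehat\eta_t-\eta_t)^2\Big\}^{1/2}\le\Big(\frac{11KN\Omega}T\Big)^{1/2}+5\Lambda H\sqrt N.
\]
Squaring and substituting $\Omega$, $\Lambda$ and $H$ proves the theorem.\qed

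\subsection{Proof of Proposition~\ref{prop}}

(i) Choose $\alpha'\in(d/2,\alpha)$. A bounded linear extension followed by a smooth cutoff maps the H\"older ball into a ball of the periodic Sobolev space of order $\alpha'$ on a larger cube. Order the trigonometric basis $\varphi_j$ by frequency. The coefficients of each extended function satisfy $\sum_jj^{2\alpha'/d}f_j^2\le C$. Take the features $c\,j^{-\alpha'/d}\varphi_j(o)\mathbf 1(a=a')$ for $j\le L/|\cA|$ and $a'\in\cA$. Since $2\alpha'/d>1$, a fixed $c$ gives $\|\phi\|\le1$. The coefficient vectors are uniformly bounded, and by Cauchy--Schwarz the uniform truncation error is $O(L^{1/2-\alpha'/d})$. Apply this to $r$, and to the density at each next observation $o'$. The latter coefficients, as a function of $o'$, form the density of $\mu$.

(ii)(a) The vector $\beta_{t,k}$ is a function $\beta_k(V_t,\dots,V_{t+k})$ whose form does not depend on $t$. Given $V_{<t}$, the law of these $k+1$ factors is at most $\kappa\nu_k$, where $\nu_k$ is their law when the chain starts from $\nu$. Take $\Gamma_k=\kappa\int\beta_k\beta_k^\top d\nu_k$ and define $\Gamma$ likewise. By \eqref{eq:basic} and \eqref{eq:theta}, $\tau(\Gamma_k)\le\kappa B^2g_k^2$ and $\tau(\Gamma)\le4\kappa B^2$. So $K=\kappa B^2H^2$ suffices. In the i.i.d.\ case $\kappa=1$.

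(b) Let $P_u$ and $P_v$ be the observation marginals of $p_u$ and $p_v$, and let $\mu_0$ represent $p_0$. Take $\mu=\lambda_0\mu_0+\iota(\lambda_1P_u+\lambda_2P_v)$, and define $\xi$ in the same way. By induction on $k$, the factors enter $q_{i,t,k}$ only through an additive constant, so $q^\circ_{i,t,k}$ depends on $k$ alone. Hence $\beta_{i,t,k}=a_{i,k}+z_{t,k}\iota$, where $a_{i,k}$ is deterministic, $\|a_{i,k}\|\le Bg_k$ and $|z_{t,k}|\le g_k$. We may take
\[
\Gamma_k=2a_ka_k^\top+2g_k^2(\mathbf 1\mathbf 1^\top)\otimes(\iota\iota^\top),
\qquad\tau(\Gamma_k)\le4B^2g_k^2.
\]
Similarly, $\Theta_{i,t}=\Theta_i^0+\iota z_t^\top$ with $\|\Theta_i^0\|_F\le2B$ and $z_t=\lambda_2\int\phi^\circ dP_{V_t}$. By Jensen's inequality, $z_tz_t^\top\preceq\kappa\int\phi^\circ\phi^{\circ\top}d\nu$, a fixed matrix of trace at most $4\kappa$. The same construction gives $\tau(\Gamma)\le8(1+\kappa)B^2$.

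(c) With indicator features, $\beta_{i,t,k}=q_{i,t,k}$. View this vector as a function of $u_i$. A derivative of order at most $\ell$ is a sum of at most $(k+1)^\ell$ products, each with at most $\ell$ differentiated factors. The remaining Bellman operators form at most $\ell+1$ runs of total length at least $k-\ell$, and a run of length $j$ has norm at most $2g_j$. Each coordinate therefore has Sobolev $W^{\ell,2}$ norm at most $C(k+1)^\ell\gamma^k$, uniformly in $V$ and $t$.

Since $\ell>h/2$, this Sobolev space has a bounded reproducing kernel. Let $\mathsf K$ be its Gram matrix at $u_1,\dots,u_N$. For functions $f_1,\dots,f_L$ in the space, Cauchy--Schwarz shows that $z=(f_l(u_i))_{i,l}$ satisfies
\[
zz^\top\preceq\Big(\sum_l\|f_l\|_{W^{\ell,2}}^2\Big)\,\mathsf K\otimes I_L.
\]
So we may take $\Gamma_k=C(k+1)^{2\ell}\gamma^{2k}\,\mathsf K\otimes I_L$, and likewise $\Gamma=C\,\mathsf K\otimes I_{L^2}$.\qed

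\subsection{Proof of Theorem~\ref{thm:upper}}

Every process in $\mathcal P$ satisfies Assumptions~\ref{a:overlap}--\ref{a:env} with $\epsilon=0$ and $\tau(\Gamma_k)\le L^2g_k^2$. The time-specific bound thus follows from Theorem~\ref{thm:time}. The bound for $\widehat\eta_{i,\cdot}$ is the bound for $\widehat\eta$ in a group of size one. It remains to treat $\widehat\eta$.

Let $\bar P_i=\E P_{i,t}$, $\bar r_i=\E r_{i,t}$ and $\bar\cB_if=\bar P_if^\circ$. The factors of the product defining $q_{i,s,k}$ are independent, so $\E\beta_{i,s,k}=\bar\cB_i^{\,k}\bar r_i=:\bar\beta_{i,k}$. By \eqref{eq:avg} and \eqref{eq:decomp}, $NT(\widehat\eta-\eta)=I_1+I_2+I_3$, where
\[
I_1=\sum_{k,s}\zeta_{s,k},\qquad
I_2=\sum_{k,s}y_s^\top(\beta_{s,k}-\bar\beta_k),\qquad
I_3=\sum_{k,s}y_s^\top(\bar\beta_k-\widehat\beta_k),
\]
and the sums range over $k\ge0$ and $1\le s\le T-k$. We show that each term has second moment at most $CN\Omega$. Dividing by $(NT)^2$ then proves the theorem.

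\emph{The term $I_1$.} By \eqref{eq:noise}, orthogonality in $s$ and Minkowski's inequality in $k$, we have $\E I_1^2\le\Lambda^2H^2NT\le CN\Omega$.

\emph{The term $I_2$.} Fix $k$ and put $Z_s=y_s^\top(\beta_{s,k}-\bar\beta_k)$. This variable is $\cF_{s+k+1}$-measurable. It satisfies $\E(Z_s\mid\cF_s)=0$ and $\E Z_s^2\le\E(y_s^\top\beta_{s,k})^2$. The $Z_s$ within one residue class modulo $k+1$ are therefore orthogonal, and \eqref{eq:key} gives
\[
\E\Big(\sum_sZ_s\Big)^2\le(k+1)\sum_s\E Z_s^2\le C(k+1)g_k^2N\Omega .
\]
Since $\sum_k\sqrt{k+1}\,g_k<\infty$, we obtain $\E I_2^2\le CN\Omega$.

\emph{The term $I_3$.} Let
\[
\delta_i=\max_x\big\{|\widehat r_i(x)-\bar r_i(x)|+\|\widehat P_i(\cdot\mid x)-\bar P_i(\cdot\mid x)\|_1\big\}\le3.
\]
Because $V_t$ is independent of $\cF_t$, the sum
\[
\sum_{t<T}\mathbf 1(X_{i,t}=x)\{\mathbf 1(O_{i,t+1}=o')-\bar P_i(o'\mid x)\}
\]
is a martingale with bounded increments, as is its analogue for rewards. By Azuma's inequality their fourth moments are at most $CT^2$. Also, $\mathbb P(X_{i,t}=x\mid\cF_{t-1})\ge c_0^2$ for $t\ge2$. By Azuma's inequality again, the number of visits to $x$ is below $c_0^2T/4$ with probability at most $C\exp(-T/C)$. The projection at most doubles the $\ell_1$ error, because $\bar P_i(\cdot\mid x)$ is feasible. Hence $\E\delta_i^4\le C/T^2$.

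Both $\widehat P_i$ and $\bar P_i$ have entries at least $c_0$, so the $j$th powers of $\widehat\cB_i$ and $\bar\cB_i$ have norm at most $2g_j$. From
\[
\widehat\beta_{i,k}-\bar\beta_{i,k}=\widehat\cB_i^{\,k}(\widehat r_i-\bar r_i)
+\sum_{j=0}^{k-1}\widehat\cB_i^{\,j}(\widehat\cB_i-\bar\cB_i)\bar\cB_i^{\,k-1-j}\bar r_i
\]
we get $\|\widehat\beta_{i,k}-\bar\beta_{i,k}\|\le C(k+1)\gamma^k\delta_i$. Thus $W=\sum_k\|\widehat\beta_k-\bar\beta_k\|$ satisfies $W^2\le C\sum_i\delta_i^2$ and $\E W^4\le CN^2/T^2$. Finally, $\|\sum_{s\le T-k}y_s\|^2\le T\|\Sigma\|$, so Lemma~\ref{lem:spec} gives
\[
\E I_3^2\le T\,\E(\|\Sigma\|W^2)\le T(\E\|\Sigma\|^2)^{1/2}(\E W^4)^{1/2}\le CN\Omega.
\]
This step needs no independence between $\widehat\beta_k$ and the weights.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In all constructions, observations after time 1 are uniform on $\cO$ and independent of everything else. Choose $a_*$ with $|\cO|^{-1}\sum_o\pi(a_*\mid o)\ge1/|\cA|$, and start every individual at an observation that maximizes $\pi(a_*\mid\cdot)$. Action $a_*$ gives a Bernoulli reward with mean $f(u_i,V_t)$, and other actions give zero. Then
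\[
\eta_{i,t}=\omega_tf(u_i,V_t)
\]
for known numbers $\omega_t\in[1/|\cA|,1]$. The behavior policy gives $a_*$ a probability in $[1/4,3/4]$ and divides the rest equally. The lower bounds on probabilities in the definition of $\mathcal P$ therefore hold. Under any prior, the maximal risk is at least the expected conditional variance of the target given the data. This remains true if more information is revealed.

\emph{First construction.} Let $u_i=i$, let $V_t$ be uniform on $\{0,1\}^N$, and let $f(i,v)$ be the $i$th bit of $v$. Take $b_{i,t}(a_*)=1/2$. Given the data, the bits of the cells with $A_{i,t}\ne a_*$ are independent and fair. An average of $\eta_{i,t}$ over $m$ cells thus has expected conditional variance at least $1/(8m|\cA|^2)$. Taking $m=NT$, $T$, $N$ and $1$ gives the terms $1/(NT)$, $1/T$, $1/N$ and $1$.

\emph{Second construction.} Let $V_t$ be uniform on $\{1,\dots,T\}$. Take $u_i\in\{0,1\}^T$, and for a parameter $\sigma\in\{0,1\}^T$ set
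\[
f(u_i,v)=\begin{cases}1-u_{i,v},&\sigma_v=1,\\ 1/4,&\sigma_v=0,\end{cases}
\qquad b_{i,t}(a_*)=\frac14+\frac{u_{i,t}}2 .
\]
Every choice of $(u,\sigma)$ gives a member of $\mathcal P$. Under the prior, let all their bits be independent and fair, and reveal $V$. Call $t$ \emph{isolated} if $V_t=t$ and $V_s\ne t$ for all $s\ne t$. This event has probability $T^{-1}(1-1/T)^{T-1}\ge1/(3T)$.

Condition on $V$ and let $t$ be isolated. The block consisting of $\sigma_t$, $(u_{i,t})_i$ and the actions and rewards of period $t$ is independent of all other parameters and data, and it determines $\eta_t$. Given either value of $\sigma_t$, the pairs $(A_{i,t},R_{i,t})$ are i.i.d.\ across $i$, with
\[
\mathbb P(A_{i,t}=a_*)=\tfrac12,\qquad\mathbb P(A_{i,t}=a_*,R_{i,t}=1)=\tfrac18 .
\]
These two numbers determine their law, so $\sigma_t$ is independent of the data. The mean of $\eta_t$ is $\omega_t/2$ given $\sigma_t=1$ and $\omega_t/4$ given $\sigma_t=0$. Hence the covariance of $\eta_t-\E(\eta_t\mid\text{data},V)$ with $2\sigma_t-1$ is $\omega_t/8$. By Cauchy--Schwarz, the expected conditional variance of $\eta_t$ is at least $c_1=1/(64|\cA|^2)$.

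Averaging over $V$ gives a time-specific risk of at least $c_1/(3T)$. The isolated blocks remain independent of each other and of the rest given the data, so their conditional variances add. The risk for $\eta$ is therefore at least $c_1/(3T^2)$. Taking the larger bound from the two constructions proves the four displayed inequalities.

\emph{The enlarged classes.} In the second construction, make all coordinates of $\sigma$ equal to one fair bit, and set $V_t=t$. Given this bit, the action-reward pairs of all cells are i.i.d., with a law that does not depend on it. The mean of each target changes with the bit by at least $1/(4|\cA|)$. The covariance argument gives risk at least $c_1$ for each target.

For a behavior policy that depends on $V_t$, let the $V_t$ be i.i.d.\ uniform on $\{1,\dots,T^2\}$. Give each $u_i$ that many bits, keep the single bit $\sigma$, and set $b_{i,t}(a_*)=1/4+u_{i,V_t}/2$. With probability at least $1/2$ the $V_t$ are distinct, and the same argument then applies. The risks are at least $c_1/2$.\qed

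\end{document}
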